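# A FAULT-TOLERANT METHOD FOR SOLVING THE SPLIT COMMON FIXED POINT PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S_1$ and $S_2$ be nonexpansive mappings on real Hilbert spaces $H_1$ and $H_2$, let $T:H_1\to H_2$ be a bounded linear operator, and suppose that

$$\Omega:=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2))\neq\emptyset .$$

We allow an adversary to replace some evaluations of the pair $(S_1,S_2)$ by arbitrary vectors, without notice. The other evaluations, and the products with $T$ and $T^*$, are exact. We give an algorithm that converges strongly to $P_\Omega x_0$ whenever the false evaluations have upper density less than $1/2$. Its residual after $n$ evaluations is then $o(n^{-1/2})$. It needs neither $\|T\|$ nor any information about the faults, and the threshold $1/2$ is sharp.

We also show that each fault costs two evaluations. With $N$ evaluations, at most $F<N/2$ of them false, the optimal worst-case residual of deterministic methods has order $\|T\|\,\mathrm{dist}(x_0,\Omega)/\sqrt{N-2F}$. Here $F$ and $\|T\|\ge1$ are given and the dimension is unrestricted.

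**Key words:** *Hilbert space, nonexpansive mapping, split common fixed point problem, Halpern iteration, adversarial faults, strong convergence*

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be a bounded linear operator with adjoint $T^*$. Given nonempty closed convex sets $K\subset H_1$ and $Q\subset H_2$, the *split convex feasibility problem* (SCFP) of Censor and Elfving [1] asks for a point of $K\cap T^{-1}(Q)$. The *split common fixed point problem* (SCFPP) [2] replaces the two sets by fixed point sets. For nonexpansive mappings $S_i:H_i\to H_i$ it reads:

$$\text{find a point of }\ \Omega:=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2))\neq\emptyset. \tag{1.1}$$

Ha [3, Theorem 3.1] proved that a version of the shrinking projection method of [4] converges strongly to $P_\Omega x_0$ without any knowledge of $\|T\|$. Related strong convergence theorems appear in [5, 6]. For one nonexpansive mapping, Halpern's iteration [7] has residual $O(1/n)$, and this is optimal [8, 9]. A parameter-free version for cocoercive operators is given in [10].

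These guarantees depend on reliable evaluations. In the algorithm of [3], take $H_1=H_2=\mathbb R$, $T=S_2=I$, $S_1\equiv0$ and $x_0=0$. If $S_1x_0$ is misreported as $2$, the first shrinking set is $[1,\infty)$ and the second is empty. The usual stability theorems control the *size* of the errors: they assume summable errors, or lose accuracy according to the error level [11, 12]. Gross errors have been studied for contractions under random hardware faults [13] and for linear systems with corrupted entries [14].

In this paper we obtain the conclusion of [3, Theorem 3.1], under the same assumptions on $S_1,S_2,T$, by a different algorithm that tolerates any proportion less than one half of arbitrarily false evaluations (Theorem 3.1). The main point is that the residual still decays at the rate $n^{-1/2}$, which is the best uniform order even without faults. Voting over repeated evaluations does not achieve this. A safe vote must outweigh a fixed proportion of all earlier rounds, so $n$ rounds yield only $O(\log n)$ trustworthy values.

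Theorem 3.4 determines the optimal residual for a given number of faults, up to an absolute constant when $\|T\|\ge1$. Theorem 3.5 shows that no general error-correction scheme can explain these results. For continuous quasi-nonexpansive mappings, to which the proof in [3] also applies, no deterministic method has a dimension-free rate better than $1/\log n$ under a positive proportion of faults. We know of no earlier polynomial rate under a constant proportion of adversarial faults, even for a single nonexpansive mapping.

Several ingredients are borrowed. Our weights are those of Park and Ryu [9] for contractions. The potential-function analysis of Halpern's iteration, and the doubling of an unknown constant, follow [8, 10]. The walk that backtracks after a failed test and ends in a chain of repeated tests comes from the noisy binary search of Feige, Raghavan, Peleg and Upfal [15]. The threshold $1/2$ is familiar from searching with lies [16]. What joins these ideas here is that the progress of a whole Halpern run can be checked by one evaluation at its last point, and the same evaluation produces the next point.

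## 2. Preliminaries

Throughout, $S_1,S_2,T$ are as in (1.1), and product spaces carry the Hilbert product norm. Put

$$Jx=(x,Tx),\qquad Gx=(x-S_1x,\ Tx-S_2Tx),\qquad A=J^*G,\qquad L=\|J\|^2=1+\|T\|^2 ,$$

where $J^*(a,b)=a+T^*b$. The *residual* of $x\in H_1$ is

$$r(x)=\|Gx\|=\big(\|x-S_1x\|^2+\|Tx-S_2Tx\|^2\big)^{1/2}.$$

It vanishes exactly on $\Omega$. For $\ell>0$ let $U_\ell=I-A/\ell$.

**Lemma 2.1.** *Let $x,x'\in H_1$.*

(a) *$\|Gx-Gx'\|^2\le2\langle Ax-Ax',x-x'\rangle$. In particular, $A$ is monotone, and $r(x)^2\le2\langle Ax,x-p\rangle$ for every $p\in\Omega$.*

(b) *If $\|J^*(Gx-Gx')\|^2\le\ell\|Gx-Gx'\|^2$, then $\|U_\ell x-U_\ell x'\|\le\|x-x'\|$.*

*Proof.* Since $Jx-Gx=(S_1x,S_2Tx)$, nonexpansiveness gives $\|J(x-x')-(Gx-Gx')\|\le\|J(x-x')\|$. Squaring proves (a). By (a),

$$\|U_\ell x-U_\ell x'\|^2\le\|x-x'\|^2-\frac1\ell\|Gx-Gx'\|^2+\frac1{\ell^2}\|J^*(Gx-Gx')\|^2,$$

which proves (b). □

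Thus $U_\ell$ is nonexpansive for $\ell\ge L$, and $\mathrm{Fix}(U_\ell)=\Omega$. Hence $\Omega$ is closed and convex. We fix $x_0\in H_1$, write $P_\Omega$ for the metric projection, and put

$$x^\dagger=P_\Omega x_0,\qquad d=\|x_0-x^\dagger\|.$$

The next statement is Browder's theorem [17] applied to $U_L$.

**Lemma 2.2.** *For each $\mu>0$ there is a unique $q_\mu\in H_1$ with $Aq_\mu+\mu(q_\mu-x_0)=0$, and $q_\mu\to x^\dagger$ strongly as $\mu\downarrow0$.*

We set

$$\phi(\mu)=\sup_{0<\nu\le\mu}\|q_\nu-x^\dagger\|.$$

Lemma 2.1(a) gives $\langle x_0-q_\nu,q_\nu-x^\dagger\rangle\ge0$, so $\|q_\nu-x_0\|^2+\|q_\nu-x^\dagger\|^2\le d^2$. Therefore $\phi\le d$. Also, $\phi$ is nondecreasing and $\phi(\mu)\to0$ as $\mu\downarrow0$.

For $\omega\ge0$ and integers $j\ge0$, let $\sigma_j=\sinh(j\omega)/\sinh\omega$, with $\sigma_j=j$ when $\omega=0$. Define

$$\Psi_j(a,b)=\sigma_{j+2}\|a\|^2-2\sigma_{j+1}\langle a,b\rangle+\sigma_j\|b\|^2\qquad(a,b\in H_1).$$

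The identity $\sigma_{j+1}^2-\sigma_j\sigma_{j+2}=1$ yields

$$\sigma_j\Psi_j(a,b)=\|\sigma_jb-\sigma_{j+1}a\|^2-\|a\|^2, \tag{2.1}$$

$$\sigma_{j+2}\Psi_j(a,b)=\|\sigma_{j+1}b-\sigma_{j+2}a\|^2-\|b\|^2. \tag{2.2}$$

**Lemma 2.3.** *If $\Psi_j(a,b)\le0$, $a'=\frac{\sigma_{j+1}}{\sigma_{j+2}}b$ and $\|b'-b\|\le\|a'-a\|$, then $\Psi_{j+1}(a',b')\le0$.*

*Proof.* By (2.2), $\sigma_{j+2}\|a'-a\|\le\|b\|$, that is, $\sigma_{j+1}\|a'-a\|\le\|a'\|$. Hence

$$\|\sigma_{j+1}b'-\sigma_{j+2}a'\|=\sigma_{j+1}\|b'-b\|\le\|a'\|.$$

Now apply (2.1) with $j+1$ in place of $j$. □

Let $w\in H_1$, $\ell>0$, $\omega\ge0$, and let $m\ge1$ be an integer. We call $x$ *certified* for $(w,\ell,m,\omega)$ if

$$\Psi_m(x-w,\ U_\ell x-w)\le0 .$$

The following lemma does not require $\ell\ge L$.

**Lemma 2.4.** *Let $x$ be certified for $(w,\ell,m,\omega)$. Put $\mu=\ell(\sigma_{m+1}/\sigma_m-1)$ and $D=\|w-x^\dagger\|$. Then*

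$$0<\mu\le\ell\Big(e^\omega-1+\frac{e^{-m\omega}}m\Big),\qquad r(x)^2\le\mu D^2. \tag{2.3}$$

*If $\omega>0$, then also*

$$\max\{\|x-w\|,\|x-x^\dagger\|\}\le D\coth(m\omega),\qquad \|Ax+\mu(x-w)\|\le\frac{\mu D}{\sinh(m\omega)}. \tag{2.4}$$

*Proof.* The bounds on $\mu$ follow from $\sigma_{m+1}=e^\omega\sigma_m+e^{-m\omega}$ and $\sigma_m\ge m$.

Put $\delta=1/\cosh(m\omega)$. From $\sigma_{m+1}=\sigma_m\cosh\omega+\cosh(m\omega)$ we get $\sigma_{m+1}-\sigma_m\ge1/\delta$. Moreover,

$$\sigma_m(U_\ell x-w)-\sigma_{m+1}(x-w)=-\frac{\sigma_m}{\ell}\big(Ax+\mu(x-w)\big).$$

So (2.1) gives

$$\|Ax+\mu(x-w)\|\le\frac{\ell}{\sigma_m}\|x-w\|\le\delta\mu\|x-w\|. \tag{2.5}$$

Write $\alpha=\|x-w\|$ and $\gamma=\|x-x^\dagger\|$. By Lemma 2.1(a) and (2.5),

$$\begin{aligned}0\le\frac{r(x)^2}{\mu}&\le2\langle w-x,x-x^\dagger\rangle+2\delta\alpha\gamma\\&=D^2-(\alpha^2+\gamma^2-2\delta\alpha\gamma)\le D^2-(1-\delta^2)\max\{\alpha,\gamma\}^2 .\end{aligned}$$

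Since $1-\delta^2=\tanh^2(m\omega)$, this proves the bound on $r(x)$ and the first part of (2.4). Inserting that part into (2.5) gives the second. □

## 3. Main results

A method accesses $S_1$ and $S_2$ in *rounds*. In each round it chooses $(u,u')\in H_1\times H_2$ and receives a *report* $(y,z)\in H_1\times H_2$. The report is *correct* if $(y,z)=(S_1u,S_2u')$, and *false* otherwise. The times and values of the false reports may depend on the method and on the entire history, including the current query. Products with $T$ and $T^*$, and the method's own arithmetic and memory, are exact.

Let $F_n$ be the number of false reports in the first $n$ rounds, and put

$$M_n=n-2F_n,\qquad M_n^*=\max_{0\le k\le n}M_k .$$

We call $M_n$ the *lead* of the correct reports over the false ones. The method does not know it.

The algorithm is built from the following procedure.

**Procedure $\mathrm{Walk}(w,\ell,m,\omega)$.** Maintain a list $u_0,\dots,u_j$ of points of $H_1$, together with vectors $g_0,\dots,g_{j-1}\in H_1\times H_2$. The index $j$ is the *height*. Initially $j=0$ and $u_0=w$. One round consists of four operations.

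(a) Query $(u_j,Tu_j)$, receive $(y,z)$, and put
$$g=(u_j-y,\ Tu_j-z),\qquad v=u_j-J^*g/\ell .$$

(b) If $1\le j\le m$ and $\|J^*(g-g_{j-1})\|^2>\ell\|g-g_{j-1}\|^2$, *abort* the walk.

(c) If $\Psi_{\min\{j,m\}}(u_j-w,v-w)>0$, delete $u_j$ and $g_{j-1}$, decrease $j$ by one, and end the round.

(d) Otherwise set $g_j=g$, append
$$u_{j+1}=\begin{cases}w+\dfrac{\sigma_{j+1}}{\sigma_{j+2}}(v-w),&j<m,\\[2mm] u_j,&j\ge m,\end{cases}$$
and increase $j$ by one.

Since $\Psi_0(0,b)=0$ for every $b$, the point $u_0$ is never deleted. If the vectors $J^*g_j$ are stored, a round needs one product with $T$ and one with $T^*$.

**Algorithm 3.1.** Choose $x_0\in H_1$ and set $\ell=1$. For $i=1,2,\dots$, carry out *stage* $i$ as follows. Put

$$m=\ell\,4^i,\qquad (w,\omega)=\begin{cases}\big(x_0,\ \ln(4^i)/m\big),&i\text{ odd},\\ \big(w_{i-1},\ 1/m\big),&i\text{ even},\end{cases}$$

and run $\mathrm{Walk}(w,\ell,m,\omega)$.

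- If the walk aborts, double $\ell$ and begin stage $i$ again.
- If the height reaches $9m$, stop the walk, put $w_i=u_m$, and pass to stage $i+1$.

Let $x_n$ be the last point $w_i$ with even $i$ produced within the first $n$ rounds. If there is none, let $x_n=x_0$.

**Theorem 3.1.** *Suppose that $M_k\ge-B$ for all $k$ and some $B\ge0$. The sequence $\{x_n\}$ generated by Algorithm 3.1 has the following properties.*

(i) *Put $\Lambda_n=M_n^*/(1800L)$. Whenever $\Lambda_n\ge\max\{4,B\}$,*

$$\|x_n-x^\dagger\|\le\frac43\,\varepsilon_n,\qquad r(x_n)\le30\,\varepsilon_n\sqrt{\frac{L}{M_n^*}}\le34\,d\sqrt{\frac{L}{M_n^*}}, \tag{3.1}$$

*where*

$$\varepsilon_n=\min\Big\{\frac{17}{15}d,\ \ \phi\Big(\frac{2\ln\Lambda_n}{\Lambda_n}\Big)+\frac{3d}{\Lambda_n}\Big\}.$$

(ii) *If $\sup_nM_n=\infty$, then $x_n$ converges strongly to $P_\Omega x_0$, and $r(x_n)=o\big((M_n^*)^{-1/2}\big)$.*

*Both conditions on the lead hold if $\limsup_nF_n/n<1/2$. In that case $x_n\to P_\Omega x_0$ strongly and $r(x_n)=o(n^{-1/2})$.*

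*Proof.* The proof has four steps.

**Step 1.** *The height of a walk bounds the lead gained during it.*

Consider one walk, and let $\Delta$ be the number of correct reports minus the number of false reports since it began. Give a list entry $u_k$, $k\ge1$, the sign $+1$ if it was appended after a correct report, and the sign $-1$ otherwise. Let $\Phi$ be the sum of the signs in the current list.

We claim that a correct report never deletes an entry of sign $+1$. Suppose that the last entry $u_j$ has sign $+1$, that the current report is correct, and that the walk does not abort. Then $g=Gu_j$, $v=U_\ell u_j$ and $g_{j-1}=Gu_{j-1}$.

If $j\le m$, the round that created $u_j$ gives

$$\Psi_{j-1}(u_{j-1}-w,\ U_\ell u_{j-1}-w)\le0,\qquad u_j-w=\frac{\sigma_j}{\sigma_{j+1}}(U_\ell u_{j-1}-w).$$

As there is no abort, Lemma 2.1(b) gives $\|U_\ell u_j-U_\ell u_{j-1}\|\le\|u_j-u_{j-1}\|$. Hence $\Psi_j(u_j-w,v-w)\le0$ by Lemma 2.3, and $u_j$ is not deleted.

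If $j>m$, then $u_j=u_{j-1}$. The present test is identical to the one passed when $u_j$ was created, so again $u_j$ is not deleted. This proves the claim.

In a round without an abort, a correct report therefore appends an entry of sign $+1$ or deletes one of sign $-1$. Either way it raises $\Phi$ by one. A false report lowers $\Phi$ by at most one. Thus, as long as the walk has not aborted,

$$\Delta\le\Phi\le j. \tag{3.2}$$

An abort can occur only at a height $j\le m$, so

$$\Delta\le m+1\quad\text{at the end of an aborted walk.} \tag{3.3}$$

Finally, suppose that the walk has not aborted, that $j\ge m$, and that $u_m$ is not certified. A correct report at $u_m$ fails the test, so the entries $u_{m+1},\dots,u_j$ all have sign $-1$. In this situation

$$\Delta\le\Phi\le2m-j. \tag{3.4}$$

**Step 2.** *If round $n$ belongs to stage $i$, then $M_n^*\le28L\,4^i$. If stage $i$ is completed and $4^i\ge B$, then $w_i$ is certified for the parameters of the walk that produced it.*

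Since $\|J^*\|^2=L$, an abort is possible only when $\ell<L$, whatever the reports are. Hence $\ell<2L$ at all times.

Consider a walk in stage $i$, with parameters $\ell$ and $m=\ell4^i$. By (3.2), the earlier completed walks have raised the lead by at most

$$\sum_{k<i}9\ell4^k\le3m.$$

The earlier aborted walks used distinct powers of two $\ell'<\ell$. By (3.3), they have raised the lead by at most $\sum_{\ell'}2\ell'4^i\le2m$. So the lead is at most $5m$ when the present walk begins.

By (3.2) and (3.3), the lead is at most $14m$ throughout this walk. The parameter $m$ never decreases from one walk to the next. Hence $M_n^*\le14m\le28L4^i$ in every round $n$ of the walk.

If the walk reaches height $9m$ and $u_m$ is not certified, then (3.4) shows that the lead at that moment is at most

$$5m+(2m-9m)=-2m.$$

When $4^i\ge B$, this is less than $-B$, contrary to the hypothesis.

**Step 3.** *The estimates (3.1) hold.*

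Fix $n$ with $\Lambda_n\ge\max\{4,B\}$. Let $i\ge0$ be the largest even integer such that stages $1,\dots,i$ are completed within $n$ rounds. Round $n$ belongs to a stage with index at most $i+2$, so Step 2 gives

$$1800L\Lambda_n=M_n^*\le28L4^{i+2}=1792L4^{i-1}.$$

Thus $\lambda:=4^{i-1}\ge\Lambda_n\ge\max\{4,B\}$. It follows that $i\ge2$, that $x_n=w_i$, and that both $w_{i-1}$ and $w_i$ are certified. We shall use the inequality $e^\omega-1\le\frac32\omega$ for $0\le\omega\le\frac12$.

The walk that produced $w_{i-1}$ has $w=x_0$, $m=\ell\lambda$ and $\omega=(\ln\lambda)/m\le\frac12$. By (2.3), its number $\mu$ satisfies

$$\mu\le\frac{\frac32\ln\lambda+\lambda^{-1}}{\lambda}\le\frac{2\ln\lambda}{\lambda}\le\frac{2\ln\Lambda_n}{\Lambda_n}.$$

The operator $x\mapsto Ax+\mu(x-x_0)$ is $\mu$-strongly monotone and vanishes at $q_\mu$. Hence (2.4) gives

$$\|w_{i-1}-q_\mu\|\le\frac{d}{\sinh(\ln\lambda)}\le\frac{3d}{\Lambda_n},\qquad \|w_{i-1}-x^\dagger\|\le d\coth(\ln4)=\frac{17}{15}d .$$

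Therefore $\|w_{i-1}-x^\dagger\|\le\varepsilon_n$.

The walk that produced $w_i$ has $w=w_{i-1}$, $m=4\ell\lambda$ and $\omega=1/m$, with a possibly larger $\ell$. For this walk, (2.3) gives

$$\mu\le\frac{\frac32+e^{-1}}{4\lambda}\le\frac1{2\Lambda_n}=\frac{900L}{M_n^*}. \tag{3.5}$$

Lemma 2.4 applies with $D\le\varepsilon_n$. It yields $r(x_n)\le\sqrt\mu\,\varepsilon_n$ and $\|x_n-x^\dagger\|\le\varepsilon_n\coth1\le\frac43\varepsilon_n$. This proves (3.1).

**Step 4.** *If $\sup_nM_n=\infty$, then $x_n\to x^\dagger$.*

In this case $\Lambda_n\to\infty$, so $\varepsilon_n\to0$ by Lemma 2.2. Assertion (ii) follows from (3.1).

If $\limsup_nF_n/n<1/2$, there is $c>0$ with $M_n\ge cn$ for all large $n$. The lead is then bounded below and unbounded above, and $M_n^*\ge cn$ for large $n$. This proves the last assertion. □

For example, suppose that $F_n\le\beta n$ for all $n$, where $\beta<1/2$. Then

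$$r(x_n)\le34\,d\,\sqrt{\frac{1+\|T\|^2}{(1-2\beta)n}}\qquad\text{whenever }(1-2\beta)n\ge7200L .$$

**Remark 1.** Neither condition on the lead can simply be dropped, for any method. Take $H_1=H_2=\mathbb R$, $T=0$, $S_2=I$, and either $S_1\equiv1$ or $S_1\equiv-1$. Report $S_2$ correctly, and report a fixed sequence $y_k\in\{-1,1\}$ for $S_1$. The two problems produce the same reports, have different solutions, and have leads $\pm\sum_{k\le n}y_k$.

If the $y_k$ alternate, both leads are bounded below and the faults have density exactly $1/2$. If the partial sums are unbounded in both directions, both leads are unbounded above. In neither case can the outputs converge to both solutions.

**Remark 2.** If an integer $\ell_0\ge L$ is known, the products with $T$ and $T^*$ may be faulty too. Start with $\ell=\ell_0$ and omit operation (b). The walk then uses $g$ only through $J^*g$, and we call a round correct if the computed value of this vector is $Au_j$. Since $U_{\ell_0}$ is nonexpansive, the same proof gives Theorem 3.1 with $\ell_0$ in place of $L$.

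We next specialize to one mapping, where the residual decays faster.

**Corollary 3.2.** *Let $S$ be a nonexpansive mapping on a real Hilbert space $H$ with $\mathrm{Fix}(S)\ne\emptyset$. Apply Algorithm 3.1 with $H_1=H_2=H$, $S_1=S$, $S_2=I$ and $T=0$. If $\limsup_nF_n/n<1/2$, then $x_n\to P_{\mathrm{Fix}(S)}x_0$ strongly and $\|x_n-Sx_n\|=o(1/n)$.*

*Proof.* Convergence follows from Theorem 3.1. Here $A=I-S$, so (2.4) and (3.5) give, for large $n$,

$$\|x_n-Sx_n\|\le\mu\varepsilon_n\Big(\coth1+\frac1{\sinh1}\Big)\le\frac{2\varepsilon_n}{\Lambda_n}=o(1/n).\qquad\square$$

Taking $S_1=P_K$ and $S_2=P_Q$ in Theorem 3.1 gives the corresponding result for the SCFP.

**Corollary 3.3.** *Let $K\subset H_1$ and $Q\subset H_2$ be closed and convex, with $\Omega=K\cap T^{-1}(Q)\ne\emptyset$. If the rounds in which $P_K$ or $P_Q$ is misreported have upper density less than $1/2$, then Algorithm 3.1 converges strongly to $P_\Omega x_0$, and*

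$$\mathrm{dist}(x_n,K)+\mathrm{dist}(Tx_n,Q)=o(n^{-1/2}).$$

We now fix the number of rounds and allow the faults to occur anywhere among them. A *deterministic method* knows $T$ and $x_0$, and chooses its queries and its output as arbitrary functions of the earlier reports.

**Theorem 3.4.** *Let $N>2F\ge0$ be integers.*

(i) *Let $\ell\ge L$. Run $\mathrm{Walk}(x_0,\ell,N-2F,0)$ for $N$ rounds, and let $x$ be the last entry of its list. If at most $F$ reports are false, then*

$$r(x)\le d\sqrt{\frac{\ell}{N-2F}} .$$

(ii) *Let $\tau,D>0$. There are infinite-dimensional spaces $H_1,H_2$ and an operator $T$ with $\|T\|=\tau$ having the following property. For every deterministic method with $N$ rounds and $x_0=0$, there are nonexpansive $S_1,S_2$ with $\Omega\ne\emptyset$ and $d\le D$, and reports of which at most $F$ are false, such that the output $x$ satisfies*

$$r(x)\ge\frac{\tau D}{\sqrt{2(N-2F+1)}} .$$

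For $\tau\ge1$, $\ell=1+\tau^2$ and $d=D$, the two bounds differ by a factor of at most $2\sqrt2$. The case $F=0$ of (ii) shows that the exponent $1/2$ in the uniform residual bound of Theorem 3.1 is optimal among deterministic methods.

*Proof.* (i) Put $m=N-2F$. The walk cannot abort, and (3.2) gives $j\ge\Phi\ge m$ after $N$ rounds. Hence $x=u_m$. Some entry of index at least $m$ has sign $+1$, since otherwise $\Phi<m$.

If that index exceeds $m$, then $u_m$ has passed its test with a correct report, so it is certified. If the index equals $m$, then $u_m$ is certified by Lemma 2.3 and the nonexpansiveness of $U_\ell$. Now apply (2.3) with $\omega=0$.

(ii) We place a shift operator, of the kind used in resisting-oracle arguments [18, 9], behind a gate that wastes $2F+1$ rounds.

Let $E$ be an infinite-dimensional real Hilbert space, and put

$$H_1=\mathbb R\times E,\qquad H_2=\mathbb R\times E\times\mathbb R,\qquad T(s,u)=\tau(s,u,0),\qquad S_1=I.$$

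Let $\pi(s,u)$ be the projection of $u\in E$ onto the ball with centre $0$ and radius $s_+=\max\{s,0\}$. This mapping is nonexpansive on $\mathbb R\times E$. Indeed, write $u=\|u\|\hat u$ with $\|\hat u\|=1$, so that $\pi(s,u)=a\hat u$ with $a=\min\{s_+,\|u\|\}$. Then

$$\begin{aligned}\|a\hat u-a'\hat u'\|^2&=(a-a')^2+aa'\|\hat u-\hat u'\|^2\\&\le(s-s')^2+(\|u\|-\|u'\|)^2+\|u\|\|u'\|\|\hat u-\hat u'\|^2\\&=(s-s')^2+\|u-u'\|^2 .\end{aligned}$$

Put $m=N-2F+1$, $\rho=\tau D/\sqrt2$ and $c=\rho/\sqrt m$. For orthonormal vectors $e_1,\dots,e_m\in E$, define

$$Vu=\Big(ce_1+\sum_{i<m}\langle u,e_i\rangle e_{i+1},\ \ \langle u,e_m\rangle-c\Big),\qquad S^\pm(s,u,t)=\big(\pm\rho,\ V\pi(\pm s,u)\big).$$

By Bessel's inequality, $V$ is nonexpansive, and hence so are $S^+$ and $S^-$. The point $p^\pm=\tau^{-1}(\pm\rho,\ c\sum_ie_i)$ has norm $D$, and $S^\pm Tp^\pm=Tp^\pm$. So either mapping is an admissible choice of $S_2$.

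Fix $e_1$, and always report $S_1$ correctly. In the first $2F+1$ rounds, answer a query $(s,u,t)$ for $S_2$ by

$$(\rho,ce_1,-c)\quad\text{if }s\le0,\qquad\qquad(-\rho,ce_1,-c)\quad\text{if }s>0 .$$

Whatever $e_2,\dots,e_m$ are, the first answer is correct for $S^+$ and the second is correct for $S^-$. One of the two kinds occurs at least $F+1$ times. Fix the corresponding sign and take $S_2=S^\pm$. At most $F$ reports so far are false.

There remain $m-2$ rounds. In the $k$-th of these, given the query $(s,u,t)$, choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the $E$-components of all queries made so far. Report

$$\Big(\pm\rho,\ \ ce_1+\sum_{i\le k}\langle\pi(\pm s,u),e_i\rangle e_{i+1},\ \ -c\Big).$$

Finally, choose $e_m$ orthogonal to $e_1,\dots,e_{m-1}$ and to the $E$-components of all queries and of the output $x$.

Since $\pi(\pm s,u)$ is a multiple of $u$, these $m-2$ reports are correct. For the same reason, the last coordinate of $Tx-S_2Tx$ equals $c$. Hence $r(x)\ge c=\tau D/\sqrt{2m}$. □

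A mapping $S$ with fixed points is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\mathrm{Fix}(S)$. The proof in [3] uses only this property and continuity. Our last result shows that these two properties do not suffice for a dimension-free polynomial rate in the presence of faults. Its counting argument is in the spirit of [19].

**Theorem 3.5.** *Let $0<\beta<1/2$, $n\ge1$ and $m=3+\lfloor\ln n/\ln(1+\beta)\rfloor$. Let $\dim H_1=m-1$, $T=0$, $S_2=I$ and $x_0=0$. For every deterministic method with $n$ rounds, there are a continuous quasi-nonexpansive mapping $S_1$ with a unique fixed point $p\neq0$, and reports with $F_k\le\beta k$ for all $k\le n$, such that the output $x$ satisfies*

$$\|x-S_1x\|=\frac{\|x_0-p\|}{m}.$$

*Proof.* Identify $H_1$ with $\{u\in\mathbb R^m:\sum_iu_i=0\}$. Let $v_i\in H_1$ be the $i$-th coordinate vector minus $\frac1m(1,\dots,1)$. Then $\langle u,v_i\rangle=u_i$ for $u\in H_1$, and $\|v_i\|^2=1-1/m$. Let $i(u)$ be the least index with $u_i\le0$, and put $Ru=u+v_{i(u)}$. Run the method, reporting $Ru$ in place of $S_1u$ and reporting $S_2$ correctly. Let $x$ be its output.

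Call an index $j$ *exposed at time* $k\le n$ if more than $\beta k$ of the first $k$ queries $u$ have $i(u)=j$. Suppose that $h\ge1$ distinct indices are exposed, at times $k_1\le\dots\le k_h$, with corresponding counts $c_t>\beta k_t$. Put $s_t=c_1+\dots+c_t$. Different indices count different rounds, so $s_t\le k_t$. Thus $s_1\ge1$ and, for $t\ge2$,

$$s_t>s_{t-1}+\beta k_t\ge(1+\beta)s_{t-1}.$$

Hence $n\ge(1+\beta)^{h-1}$, which gives $h\le m-2$.

We can therefore choose an index $j\ne i(x)$ that is never exposed. Put $p=-mv_j$, so that $p_i=1$ for $i\ne j$. Let $X$ be the finite set consisting of $x$ and the queries $u$ with $i(u)\ne j$. For $u\in X$,

$$\|Ru-p\|^2=\|u-p\|^2+2(u_{i(u)}-1)+1-\frac1m<\|u-p\|^2 .$$

Choose $\eta>0$ so small that the balls of radius $\eta$ about the points of $X$ are disjoint, and $\|Ru-p\|<\|u-p\|-\eta$ for all $u\in X$. Define

$$S_1\xi=p+\sum_{u\in X}\Big(1-\frac{\|\xi-u\|}{\eta}\Big)_+(Ru-p).$$

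This mapping is continuous, agrees with $R$ on $X$, fixes $p$, and satisfies $\|S_1\xi-p\|<\|\xi-p\|$ for $\xi\ne p$. So it is quasi-nonexpansive, and $p$ is its only fixed point.

Only the reports at queries with $i(u)=j$ can be false. As $j$ is never exposed, $F_k\le\beta k$ for all $k\le n$. Finally, $\|x-S_1x\|=\|v_{i(x)}\|=\|p\|/m$. □
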